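\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bI}{\bm{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Rayleigh-Gauss-Newton optimization with size-independent\\ convergence rates for variational Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

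\begin{document}
\maketitle

\begin{abstract}
The Rayleigh-Gauss-Newton (RGN) method optimizes variational wavefunctions using only their first derivatives. Webber and Lindsey proved that it is superlinear when noiseless iterates converge to the exact ground state. For an inexact ansatz, their bound grows with the total energy variance and gives no information on large lattices. We prove a convergence theorem that is uniform in the number of sites $n$, for local Hamiltonians and local ansatzes with exponentially decaying correlations in $d$ dimensions. First, RGN converges from a ball whose radius does not depend on $n$, and its asymptotic energy contraction factor is $\mathcal{O}(D\log^d(1/D))$, where $D$ is the smaller of the energy error \emph{per site} and the variance \emph{per site}. The bound needs no spectral gap and is sharp, including the logarithm. Second, a covariance form of RGN keeps this rate, down to a noise floor, with a sample size independent of $n$. For an exact ansatz the floor vanishes and convergence is quadratic. Finally, for the strong-field Ising model in any dimension, the sampled method with a growing ansatz reaches any tolerance $\mathrm{tol}$ in the energy per site after $\mathcal{O}(\log\log(1/\mathrm{tol}))$ updates from a constant wavefunction.
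\end{abstract}

\section{Introduction}

The ground state of a lattice system with $n$ sites is a vector whose length is exponential in $n$. Variational Monte Carlo (VMC) searches for it within a parametric class, using sampled estimates of the energy and its derivatives. On a large lattice, the realistic goal is a small energy error per site. The total error still grows with $n$, and the overlap with the true ground state is typically exponentially small. A convergence theory for VMC should therefore be stated in terms of quantities per site.

Webber and Lindsey \cite{WL} introduced the Rayleigh-Gauss-Newton (RGN) method, which splits the energy Hessian into two parts $\bH$ and $\bJ$ and discards $\bJ$. Their main convergence result \cite[Prop.~2]{WL} assumes that noiseless iterates converge to a nondegenerate minimizer. It bounds the limiting ratio of successive energy errors in terms of $\bJ$. They also bound $\bJ$ by the residual of the eigenvalue equation \cite[Prop.~1]{WL}, which yields superlinear convergence to an exact ground state. In our setting, these results bound the limiting ratio by a multiple of the \emph{total} energy variance. This is informative only when the variance per site is $\mathcal{O}(1/n)$.

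Later work has not, to our knowledge, removed this restriction. Armegioiu et al.\ \cite{Arm} and Zhang et al.\ \cite{PII} identify RGN as a projected Rayleigh quotient iteration. Their rates concern the unprojected iterations, and \cite{PII} leaves the effects of the ansatz and of sampling open. Peng and Chan \cite{PC} compute estimator variances in a noninteracting model and observe numerically that the sample size needed by RGN grows quickly with $n$. The guarantees in \cite{ADGL,WangLiu,GHL} concern gradient and natural gradient methods. They give convergence toward stationarity, or linear rates on model problems.

Our aim is a sharp convergence theory for RGN that remains valid as $n\to\infty$. First, we show that $\bJ/n$ is controlled by the energy error per site. The reason is that a large $\bJ$ would let us lower the energy in many separate regions at once, which the variational principle forbids. This estimate gives our main result, Proposition~\ref{prop:rate}. It proves convergence instead of assuming it, applies at every iteration, and has constants independent of $n$. We show that its rate cannot be improved, and that the linear method needs at least order $\sqrt n$ iterations under the same hypotheses.

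Next, we include sampling error. The estimator of $\bH$ in \cite{WL} works with order $n$ samples and can fail with fewer. Deleting one term makes the sample size independent of $n$ and preserves the rate.

Lastly, we treat the transverse-field Ising model in a strong field. Here we obtain superlinear convergence with no hypotheses on initialization, conditioning, representability, or mixing.

Section~\ref{sec:vmc} describes the setting, Section~\ref{sec:opt} treats noiseless optimization, Section~\ref{sec:sampling} treats sampling, Section~\ref{sec:tfi} treats the Ising model, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

We write $|\cdot|$ for the Euclidean norm of an array or the size of a set, $\|\cdot\|$ for Hilbert space and operator norms, and $*$ for the adjoint. The positive constants $c$ and $C$ may change between lines. They depend only on the quantities $d,\xi,M$ introduced below, and never on $n$.

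\section{Overview of VMC on a lattice}\label{sec:vmc}

Let $\Lambda=(\mathbb{Z}/L\mathbb{Z})^d$ and $n=L^d$. We use the $\ell^\infty$ distance on $\Lambda$, with closed balls $B(x,k)$. Each site carries a finite-dimensional Hilbert space. The Hamiltonian $\cH$ has lowest eigenvalue $\lambda_0$. For a trial wavefunction $\psi=\psi_{\bt}$, set
\begin{equation}
\av{X}=\frac{\av{\psi,X\psi}}{\av{\psi,\psi}},\qquad \cE=\av{\cH},\qquad \widehat\cH=\cH-\cE .
\end{equation}
The wavefunction is analytic in $p$ parameters. These are either complex, or else real with $\cH$ and $\psi_{\bt}$ real. We write $\partial_u$ for the derivative in the parameter direction $u$.

Fix a length $\xi>0$. The \emph{local norm} $\|X\|_\xi$ of an operator is the least $a$ for which
\begin{equation}\label{eq:local}
X=\sum_{x\in\Lambda}X_x,\qquad X_x=\sum_{k\ge0}X_{x,k},\qquad \|X_{x,k}\|\le a\,\ee^{-k/\xi},
\end{equation}
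with $X_{x,k}$ supported in $B(x,k)$. Thus $\|X\|_\xi$ measures size per site. We work in the ball $\Theta=\{|\bt-\bt^\circ|\le1\}$ around a reference point. Other radii are handled by rescaling the parameters.

\begin{assumption}\label{as:local}
The following hold for all $\bt\in\Theta$.
\begin{itemize}
\item[(a)] $\|\cH\|_\xi\le M$.
\item[(b)] $\partial_u\psi_{\bt}=A_u\psi_{\bt}$, where the operator $A_u$ is linear in $u$ and analytic in $\bt$. For unit vectors $u,v,w$, the operators $A_u$, $\partial_vA_u$, and $\partial_v\partial_wA_u$ have local norm at most $M$.
\item[(c)] For operators $a,b$ supported on disjoint sets $U,V$,
\[
|\av{ab}-\av a\av b|\le M\min\{|U|,|V|\}\,\|a\|\|b\|\,\ee^{-\dist(U,V)/\xi}.
\]
\end{itemize}
\end{assumption}

Condition (c) concerns the trial states only. We do not assume that $\cH$ is gapped, weakly interacting, translation invariant, or free of a sign problem. Proposition~\ref{prop:verify} verifies the assumption for local log-amplitudes whose single-spin sampler relaxes in $\mathcal O(n)$ steps.

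Every finite-dimensional problem fits the assumption with $n=1$. Then (c) is vacuous, and (b) holds after rescaling with $A_u=\partial_u\psi_{\bt}\av{\psi_{\bt^\circ},\cdot}/\av{\psi_{\bt^\circ},\psi_{\bt}}$.

We measure the quality of a trial state by
\begin{equation}\label{eq:D}
D(\bt)=\frac1n\min\big\{\cE-\lambda_0,\ \av{\widehat\cH^2}\big\},\qquad
\omega(\bt)^2=D\log^d\!\big(3^d+1/D\big),
\end{equation}
with $\omega=0$ when $D=0$. The constant $3^d$ makes $\omega$ increasing in $D$. The variance per site can be estimated during a computation. Up to normalization, it is the V-score of \cite{Wu}.

\section{Optimization approaches}\label{sec:opt}

In this section, all expectations are computed exactly. We estimate the Hessian, recall the RGN method, and derive its convergence rate.

\subsection{The energy gradient and Hessian}

Define the ordered cumulants
\begin{equation}\label{eq:cumulant}
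\kappa(X^1,\dots,X^m)=\partial_{t_1}\cdots\partial_{t_m}\log\av{\ee^{t_1X^1}\cdots \ee^{t_mX^m}}\big|_{t=0}.
\end{equation}
For $m=2,3$, this is the expectation of the ordered product of the centered operators. Along the line $\bt+tw$, with $t$ real and the $X^j$ fixed, differentiating \eqref{eq:cumulant} gives
\begin{equation}\label{eq:derivative}
\tfrac{d}{dt}\kappa(X^1,\dots,X^m)=\kappa(A_w^*,X^1,\dots,X^m)+\kappa(X^1,\dots,X^m,A_w).
\end{equation}
The gradient, overlap matrix, and Hessian blocks of \cite{WL} take the form
\begin{equation}\label{eq:matrices}
\begin{aligned}
u^*\bg&=\kappa(A_u^*,\cH), & u^*\bS w&=\kappa(A_u^*,A_w),\\
u^*\bH w&=\kappa(A_u^*,\cH,A_w),\qquad & u^*\bJ\overline w&=\kappa(A_w^*,A_u^*,\cH)+\kappa((\partial_wA_u)^*,\cH).
\end{aligned}
\end{equation}
In particular, \eqref{eq:derivative} gives
\begin{equation}\label{eq:dg}
\tfrac{d}{dt}\cE=2\Re(w^*\bg),\qquad \tfrac{d}{dt}\bg=\bH w+\bJ\overline w .
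\end{equation}
We also need the commutator part $\bK$ of $\bH$:
\begin{equation}\label{eq:K}
u^*\bK w=\kappa(A_u^*,[\cH,A_w]),\qquad u^*(\bH-\bK)w=\kappa(A_u^*,A_w,\cH).
\end{equation}

\begin{proposition}\label{prop:hessian}
Under Assumption~\ref{as:local}, there is $C_0=C_0(d,\xi,M)\ge1$ such that, on $\Theta$, the matrices $\bS$, $\bH$, $\bJ$, and $\bH-\bK$ have norms and Lipschitz constants at most $C_0n$. Moreover,
\begin{equation}\label{eq:Jbound}
\max\big\{|\bg|,\ \|\bJ\|,\ \|\bH-\bK\|\big\}\le C_0\,n\,\omega(\bt).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

The proof lowers the energy by local unitaries. Anshu et al.\ \cite{AGMS} used that idea for product states and shallow circuits. We construct the unitaries from (c) and Uhlmann's theorem, a combination familiar from work on matrix product states \cite{DB}.

\subsection{Rayleigh-Gauss-Newton method}

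\begin{algorithm}[RGN \cite{WL}]\label{alg:rgn}
Given $\eta\ge0$ and $\epsilon_i\in(0,\infty]$, solve
\begin{equation}\label{eq:update}
\bP^i(\bt^{i+1}-\bt^i)=-\bg(\bt^i),
\end{equation}
where $\bP^i=\bH+\epsilon_i^{-1}(\bS+\eta\bI)$ is evaluated at $\bt^i$.
\end{algorithm}

We call the method \emph{undamped} when $\epsilon_i=\infty$. The undamped method is closely related to Sorella's Hessian-accelerated scheme \cite{Sorella,TU}.

For comparison, the linear method as formulated in \cite{WL} takes its step $\bm\delta$ from the lowest eigenpair of
\begin{equation}\label{eq:LM}
\begin{pmatrix}0&\bg^*\\ \bg&\bH+\epsilon^{-1}\bI\end{pmatrix}\begin{pmatrix}1\\ \bm\delta\end{pmatrix}
=\lambda\begin{pmatrix}1&\bm0\\ \bm0&\bS\end{pmatrix}\begin{pmatrix}1\\ \bm\delta\end{pmatrix}.
\end{equation}

\subsection{Convergence rate analysis}

Our main result needs nondegeneracy and a small error per site at a single point.

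\begin{proposition}\label{prop:rate}
Let Assumption~\ref{as:local} hold, and put $c_0=1/(100C_0)$. Suppose that, for some $\mu\in(0,1]$,
\begin{equation}\label{eq:hyp}
\bH(\bt^\circ)\succeq\mu n\bI,\qquad \omega(\bt^\circ)\le c_0^2\mu^2 .
\end{equation}
Set $r=c_0\mu$. The energy has exactly one critical point $\bt^\star$ in $\mathcal B=\{|\bt-\bt^\circ|\le4r\}$. This point minimizes the energy on $\mathcal B$, and $|\bt^\star-\bt^\circ|\le r$.

Run \eqref{eq:update} from any $\bt^1$ with $|\bt^1-\bt^\star|\le2r$, using matrices that satisfy $\|\bP^i-\bH(\bt^i)\|\le\beta_in$ with $\beta_i\le r$. Write
\[
\be^i=\bt^i-\bt^\star,\qquad \Delta_i=\frac{\cE(\bt^i)-\cE(\bt^\star)}{n},\qquad \omega_\star=\omega(\bt^\star).
\]
Then, for every $i\ge1$,
\begin{align}
|\be^{i+1}|&\le\min\Big\{\frac12,\ \frac C\mu\big(\omega_\star+\beta_i+|\be^i|\big)\Big\}\,|\be^i|,\label{eq:rate1}\\
\Delta_{i+1}&\le\frac{C}{\mu^2}\Big(\omega_\star^2+\beta_i^2+\frac{\Delta_i}{\mu}\Big)\Delta_i .\label{eq:rate2}
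\end{align}
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

For RGN we may take $\beta_i=(C_0+\eta)/\epsilon_i$. If $\epsilon_i\to\infty$ and $D_\star=D(\bt^\star)$, then
\begin{equation}\label{eq:limsup}
\limsup_{i\to\infty}\frac{\Delta_{i+1}}{\Delta_i}\le\frac{C}{\mu^2}\,D_\star\log^d\!\big(3^d+1/D_\star\big),
\end{equation}
where $0/0$ is read as $0$. Compared with the bound from \cite{WL}, this replaces the total variance by the variance per site, at the price of a logarithm. It also allows the energy error per site in place of the variance.

When $D_\star=0$, we recover the superlinear convergence of \cite{WL} for finite-dimensional systems. The convergence is then quadratic if $\epsilon_i^{-1}=\mathcal O(|\bg(\bt^i)|/n)$, because $|\bg(\bt^i)|\le Cn|\be^i|$.

The next result shows that both the power of $D_\star$ and the power of the logarithm in \eqref{eq:limsup} are optimal. For spin-$1/2$ systems, $\sigma_x=\pm1$ denotes the spin at $x$, and $\pi_x$ is the Pauli operator that flips it.

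\begin{proposition}\label{prop:sharp}
For integers $R\ge1$ and $L\ge2R+1$, let $N=(2R+1)^d$, $a=\ee^{-R}N^{-3}$, and
\[
\cH=-\sum_x\pi_x-a\sum_x\Big[\Big(\sum_{y\in B(x,R)}\sigma_y\Big)^2-N\Big],\qquad
\psi_\theta(\bm\sigma)=\exp\Big(\theta\sum_x\sigma_x\Big),\quad\theta\in\mathbb R .
\]
For all large $R$, Proposition~\ref{prop:rate} applies with $\xi=M=\mu=1$ and $\theta^\circ=\theta^\star=0$. At $\theta^\star$, the energy error per site and the variance per site are both at most $D_R=2a^2N^3$. From every sufficiently small $\theta^1\ne0$, undamped RGN satisfies
\[
\lim_{i\to\infty}\Delta_{i+1}/\Delta_i\ge c\,D_R\log^d\!\big(3^d+1/D_R\big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

The energy models behind RGN and the linear method agree to second order in the step. Nevertheless, the two methods behave very differently on large lattices.

\begin{proposition}\label{prop:LM}
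Under Assumption~\ref{as:local} and \eqref{eq:hyp}, every step \eqref{eq:LM} from a point of $\mathcal B$ satisfies $|\bm\delta|\le C/(\mu\sqrt n)$, for any $\epsilon\in(0,\infty]$. If $|\be^1|\le2r$, halving the distance to $\bt^\star$ therefore takes at least $c\mu|\be^1|\sqrt n$ such steps.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

This lower bound does not apply to variants that rescale the step, such as those in \cite{TU}.

\section{VMC sampling analysis}\label{sec:sampling}

We now replace exact expectations by sample averages and ask how many samples preserve the rate.

\subsection{VMC sampling}

Consider spin-$1/2$ wavefunctions $\psi_{\bt}=\exp(F_{\bt})$, with density $\rho\propto|\psi_{\bt}|^2$, logarithmic derivatives $\nu_j=\partial_jF_{\bt}$, and local energy $E_L=(\cH\psi_{\bt})/\psi_{\bt}$. We identify functions of $\bm\sigma$ with diagonal operators.

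\begin{assumption}\label{as:sample}
Assumption~\ref{as:local} holds with $A_u=\partial_uF_{\bt}$. On $\Theta$, the function $E_L$ and its first two derivatives in unit directions have local norm at most $M$.
\end{assumption}

This follows from efficiency of the heat-bath sampler, which redraws one uniformly chosen spin from its conditional law under $\rho$.

\begin{proposition}\label{prop:verify}
Suppose $\cH$ has a decomposition \eqref{eq:local} with constant $M_0$, length $\xi_0$, and only terms $k\le R_0$. Suppose that, on $\Theta$, the function $F_{\bt}$ and its first three derivatives in unit directions have $\|\cdot\|_{\xi_0}\le M_0$, and the heat-bath sampler has relaxation time at most $M_0n$. Then Assumption~\ref{as:sample} holds with $\xi,M$ depending only on $d,\xi_0,M_0,R_0$.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

The locality condition on $F_{\bt}$ covers translation-invariant Jastrow factors of fixed range. It also covers translation-invariant restricted Boltzmann machines with filters of fixed width, away from the zeros of $\cosh$.

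Let $\hat\rho$ be the empirical measure of $T$ samples. We require that, conditional on earlier iterations, each sample has law $\rho$ and
\begin{equation}\label{eq:tau}
\var\big(\E_{\hat\rho}f\big)\le\frac\tau T\var_\rho(f)\qquad\text{for all }f .
\end{equation}
Independent samples have $\tau=1$. A stationary reversible chain has $\tau$ at most twice its relaxation time.

Write $\hat\kappa$ for the sample mean of a product of two or three sample-centered functions, and set
\begin{equation}\label{eq:estimators}
\hat\bg_j=\hat\kappa(\overline{\nu_j},E_L),\quad
\hat\bS_{jk}=\hat\kappa(\overline{\nu_j},\nu_k),\quad
\hat\bK_{jk}=\hat\kappa(\overline{\nu_j},\partial_kE_L),\quad
\hat\bH_{jk}=\hat\bK_{jk}+\hat\kappa(\overline{\nu_j},\nu_k,E_L).
\end{equation}
Since $(\partial_kE_L)\psi=[\cH,\nu_k]\psi$, replacing $\hat\kappa$ by $\kappa$ gives $\bg,\bS,\bK,\bH$. The same identity shows that $\hat\bH$ is the estimator used in \cite{WL}.

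\subsection{Improving estimation quality}

The three-point term in $\hat\bH$ fluctuates on the scale $n^{3/2}$, whereas $\bH$ has size $n$. By \eqref{eq:Jbound}, the quantity it estimates obeys the same bound as the matrix $\bJ$ that RGN already discards. We therefore discard it too.

\begin{algorithm}[Covariance RGN]\label{alg:cov}
Solve $\big[\hat\bK+\epsilon_i^{-1}(\hat\bS+\eta\bI)\big](\bt^{i+1}-\bt^i)=-\hat\bg$, computing all estimators from the same samples. Do not symmetrize $\hat\bK$.
\end{algorithm}

The splitting of the Hessian into covariance and three-point terms goes back to Umrigar and Filippi \cite{UF} and to Sorella \cite{Sorella}, who gave the three-point term an adjustable weight. The cancellation obtained from a nonsymmetric estimator is in the spirit of the strong zero-variance principle \cite{NM}. Our contribution is the following guarantee.

\begin{proposition}\label{prop:sampled}
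Let Assumption~\ref{as:sample}, \eqref{eq:hyp}, and \eqref{eq:tau} hold. For $\alpha\in(0,1)$, set
\[
\zeta=\frac p\alpha\sqrt{\frac\tau T},\qquad \beta_i=\frac{1+\eta}{\epsilon_i},\qquad s_\star=\min_{\lambda}\|E_L(\bt^\star)-\lambda\|_\xi .
\]
Suppose $|\be^i|\le2r$, $\zeta\le c\mu^2$, and $\beta_i\le c\mu$. With conditional probability at least $1-\alpha$, the step of Algorithm~\ref{alg:cov} is well defined, $|\be^{i+1}|\le2r$, and
\begin{equation}\label{eq:sampled}
|\be^{i+1}|\le\min\Big\{\frac12,\ \frac C\mu\big(\omega_\star+\beta_i+|\be^i|\big)\Big\}\,|\be^i|+\frac C\mu\,\zeta s_\star .
\end{equation}
The same holds with $\hat\bH$ in place of $\hat\bK$ if $\zeta$ is replaced by $\sqrt n\,\zeta$ throughout.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

If $\psi_{\bt^\star}$ is an eigenstate, then $\omega_\star=s_\star=0$. By a union bound, $k$ consecutive undamped steps are then all quadratic with probability $1-\alpha$, provided $T\ge C\tau p^2k^2/(\alpha^2\mu^4)$. This sample size does not depend on $n$.

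For the estimator $\hat\bH$, the additional factor of $n$ in the sample size is necessary.

\begin{proposition}\label{prop:stall}
Let $\cH=-\sum_x\pi_x$ and $\psi_\theta=\exp(\theta\sum_x\sigma_x)$. Fix a real $\theta\ne0$, $\epsilon\in(0,\infty]$, and $\eta\ge0$. With $T\ge3$ independent samples and $T=o(n)$, the RGN step computed from $\hat\bH$ tends to zero in probability as $n\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\section{Application to the transverse-field Ising model}\label{sec:tfi}

For $L\ge3$, consider
\begin{equation}
\cH=-\sum_x\pi_x-\frac1h\sum_{x\sim y}\sigma_x\sigma_y ,
\end{equation}
where the second sum runs over the $dn$ nearest-neighbor edges. This is the Ising Hamiltonian of \cite{WL} divided by the field $h$.

For $U\subseteq\Lambda$, let $\sigma_U=\prod_{x\in U}\sigma_x$. Let $w(U)$ be the least number of edges in a connected subgraph containing $U$. Let $\mathcal V$ be the space of real translation-invariant functions $F=\sum_UF_U\sigma_U$, with $U$ nonempty and of even size. Restricting to $w(U)\le m$ defines the subspace $\mathcal V_m$. We use the ansatzes $\psi=\ee^F$, $F\in\mathcal V_m$, and increase $m$ at each iteration.

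\begin{proposition}\label{prop:tfi}
There are $h_0$ and $C_1$, depending only on $d$, such that the following holds for all $h\ge h_0$, $L\ge3$, and $\alpha\in(0,1)$. Let $a_i=(3/2)^i$ and $F^0=0$. Obtain $F^i$ from $F^{i-1}$ by one undamped step of Algorithm~\ref{alg:cov} in $\mathcal V_{\lfloor a_i\rfloor}$. As samples, use the final states of $T_i=\lceil\alpha^{-2}C_1^{a_i}\rceil$ independent heat-bath chains, each run for $\lceil2n\log(2^{i+1}nT_i/\alpha)\rceil$ steps from an arbitrary configuration. With probability at least $1-\alpha$,
\begin{equation}
\frac{\cE[\ee^{F^i}]-\lambda_0}{n}\le\Big(\frac{10d}{h}\Big)^{(3/2)^i}\qquad\text{for all }i\ge1 .
\end{equation}
Also, every class $\mathcal V_m$ contains a point at which the hypotheses of Proposition~\ref{prop:rate} hold uniformly in $n$.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

An energy error $\mathrm{tol}$ per site is thus reached after $\mathcal O(\log\log(1/\mathrm{tol}))$ updates and $\mathcal O(\alpha^{-2}\,\mathrm{tol}^{-C/\log h})$ samples in total, for every lattice size.

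The proof uses the Kirkwood--Thomas representation of the ground state \cite{KT}, in the contraction form of Datta and Kennedy \cite{DK}. Perturbative algorithms already compute the energy in this regime in polynomial time \cite{BDL}. The new statement is that sampled VMC converges superlinearly.

\section{Conclusion}\label{sec:conclusion}

For local ansatzes with decaying correlations, the speed of RGN is governed by the error per site, through the sharp factor $D\log^d(1/D)$. Closeness to the ground state in Hilbert space is not needed. A covariance estimator preserves this rate with a sample size that does not grow with the lattice.

Two limitations remain. First, condition (c) excludes trial states with critical correlations. Second, uniformity in $n$ requires $\xi$, $M$, and $\mu$ to be uniform, and the sample bound also depends on $p$. Dense networks whose parameter count grows with $n$, including those in the experiments of \cite{WL}, are therefore covered only with constants that may depend on $n$.

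\appendix
\section{Proofs}\label{sec:proofs}

An ordered moment is the sum, over partitions of its factors, of the products of the cumulants of the blocks. The order is kept within each block. We begin with a standard consequence of decaying correlations.

\begin{lemma}\label{lem:cumulant}
Suppose $\psi$ satisfies (c). Let $m\le6$, and let $X^1,\dots,X^m$ have decompositions \eqref{eq:local} with $a=1$. Then
\[
|\kappa(X^1_{x_1},\dots,X^m_{x_m})|\le C\ee^{-c\operatorname{diam}\{x_1,\dots,x_m\}} .
\]
Hence the sum of these absolute values with one site fixed is at most $C$, and $|\kappa(X^1,\dots,X^m)|\le Cn$.
\end{lemma}

\begin{proof}
Let $s$ be the diameter. All moments are bounded by $C$, so assume $s>0$. The sites split into two nonempty groups at distance at least $s/m$. Keep only the terms $k\le s/(4m)$ in each operator. This changes every ordered moment by at most $C\ee^{-cs}$.

The two groups now have supports of size at most $m(s+1)^d$, at distance at least $s/(2m)$. Operators from different groups commute. By (c), every ordered moment of a subfamily factors between the groups, up to an error $C\ee^{-cs}$. The cumulant is a fixed polynomial in these moments, and it vanishes when they factor exactly.
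\end{proof}

Condition (c) persists when $\xi$ increases, so the lemma also holds for the norms $\|\cdot\|_{2\xi}$ and $\|\cdot\|_{4\xi}$. The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
Assume (a) and (c). If $\|X\|_\xi,\|Y\|_\xi\le1$, then $|\kappa(X,Y,\cH)|+|\kappa(X,\cH)|\le Cn\omega$.
\end{lemma}

\begin{proof}
Normalize $\psi$. If $D=0$, then $\widehat\cH\psi=0$ and both cumulants vanish. Otherwise, fix an integer $\ell\ge1$, to be chosen at the end.

\emph{Step 1: localization.} Delete the terms $k>\ell$ from $X$ and $Y$. The deleted parts have $\|\cdot\|_{2\xi}\le \ee^{-\ell/(2\xi)}$, so the cumulants change by at most $Cn\ee^{-c\ell}$. Center each $X_x$ and $Y_y$, and put
\[
O_x=\sum_{y\in B(x,\ell)}X_xY_y .
\]
Lemma~\ref{lem:cumulant} gives $\kappa(X,Y,\cH)=\sum_x\av{O_x\widehat\cH}+\mathcal O(n\ee^{-c\ell})$. To treat $\kappa(X,\cH)$, take $O_x=X_x$ instead.

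For $Q\subseteq\Lambda$, define
\[
W_Q=\sum_{x\in Q}(O_x-\av{O_x})^*,\qquad \gamma_Q=\av{W_Q^*\widehat\cH}.
\]
We must bound $\gamma_\Lambda$. We claim that
\begin{equation}\label{eq:W}
|\gamma_Q|\le C|Q|,\qquad \av{W_Q^*W_Q}+|\av{W_Q^*\widehat\cH W_Q}|\le C|Q|\ell^d .
\end{equation}
The first bound follows directly from Lemma~\ref{lem:cumulant}, as does the second when $O_x=X_x$. In the remaining case, expand
\[
\av{X_xY_yY_{y'}^*X_{x'}^*}\qquad\text{and}\qquad\av{X_xY_y(\cH_z-\av{\cH_z})Y_{y'}^*X_{x'}^*}
\]
into cumulants. There are no singleton blocks. Centering $O_x$ and $O_{x'}$ removes exactly the partitions having $\{x,y\}$ or $\{x',y'\}$ as a block. In each remaining partition, either every block meets $\{x,y\}$ or every block meets $\{x',y'\}$. That pair of sites takes at most $|Q|(2\ell+1)^d$ values. Once it is fixed, Lemma~\ref{lem:cumulant} bounds the sum over the other sites by $C$. This proves \eqref{eq:W}.

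Taking $Q=\Lambda$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:varbound}
|\gamma_\Lambda|^2\le Cn\ell^d\av{\widehat\cH^2}.
\end{equation}

\emph{Step 2: lowering the energy in one box.} Partition $\Lambda$ into boxes $Q$ with side lengths between $\ell$ and $2\ell$. If $L<\ell$, use the single box $\Lambda$. Put $V_Q=C'|Q|\ell^d$. By \eqref{eq:W} and $|Q|\le(2\ell)^d$, we can choose $C'$ so that each of $|\gamma_Q|^2$, $\av{W_Q^*W_Q}$, and $|\av{W_Q^*\widehat\cH W_Q}|$ is at most $V_Q$. Set
\[
G_Q=I-\frac{\gamma_Q}{V_Q}W_Q,\qquad \phi_Q=\frac{G_Q\psi}{\|G_Q\psi\|}.
\]
Then $1\le\|G_Q\psi\|^2\le2$ and $\av{G_Q^*\widehat\cH G_Q}\le-|\gamma_Q|^2/V_Q$. Therefore
\begin{equation}\label{eq:gain}
\cE[\phi_Q]\le\cE[\psi]-\frac{|\gamma_Q|^2}{2V_Q}.
\end{equation}

\emph{Step 3: replacing $G_Q$ by a unitary.} Let $Q'$ and $Q''$ be the $2\ell$- and $3\ell$-neighborhoods of $Q$. The operator $G_Q$ is supported in $Q'$ and has norm at most $C\ell^d$. Suppose $b$ is supported at distance $s>0$ from $Q'$. Applying (c) to $G_Q^*G_Q$ and $b$ gives
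\begin{equation}\label{eq:far}
|\av{\phi_Q,b\phi_Q}-\av b|\le C\ell^{3d}\ee^{-s/\xi}\|b\|.
\end{equation}
So the reduced density matrices of $\phi_Q$ and $\psi$ on $\Lambda\setminus Q''$ differ by at most $C\ee^{-c\ell}$ in trace norm.

We use Uhlmann's theorem together with the Fuchs--van de Graaf inequality \cite[Sec.~9.2]{NC}. If the reduced density matrices of unit vectors $\psi,\phi$ on one tensor factor differ by $t$ in trace norm, then some unitary $\mathcal U$ on the other factor satisfies $\|\mathcal U\psi-\phi\|^2\le t$. We obtain a unitary $\mathcal U_Q$ supported in $Q''$ with $\|\mathcal U_Q\psi-\phi_Q\|\le C\ee^{-c\ell}$.

Compare the energies of $\mathcal U_Q\psi$ and $\phi_Q$ term by term. The terms $\cH_z$ with $\dist(z,Q)\le6\ell$ contribute at most $C\ell^d\ee^{-c\ell}$ to the difference. Suppose next that $s=\dist(z,Q)>6\ell$. The terms $\cH_{z,k}$ with $k\le s/3$ commute with $\mathcal U_Q$ and lie at distance at least $s/3$ from $Q'$, so \eqref{eq:far} applies to them. The terms with $k>s/3$ have total norm at most $C\ee^{-cs}$. Summing over $z$ and using \eqref{eq:gain},
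\begin{equation}\label{eq:gainU}
\cE[\mathcal U_Q\psi]-\cE[\psi]\le-\frac{|\gamma_Q|^2}{2V_Q}+C\ee^{-c\ell}.
\end{equation}

\emph{Step 4: using many boxes at once.} Each box is within distance $9\ell$ of at most $C$ others. We can therefore color the boxes with at most $C$ colors so that boxes of one color are more than $9\ell$ apart. Let $\mathcal U$ be the product of the $\mathcal U_Q$ of one color.

A term $b=\cH_{z,k}$ with $k\le\ell$ meets at most one of the corresponding sets $Q''$. For such a term,
\[
\mathcal U^*b\,\mathcal U-b=\sum_Q(\mathcal U_Q^*b\,\mathcal U_Q-b),
\]
where the sum is over boxes of that color. A term with $k>\ell$ meets at most $(2k+1)^d$ of these disjoint sets, so the same identity holds with error at most $Ck^d\ee^{-k/\xi}$. Summing over terms and using the variational principle,
\[
\lambda_0-\cE[\psi]\le\cE[\mathcal U\psi]-\cE[\psi]\le\sum_Q\big(\cE[\mathcal U_Q\psi]-\cE[\psi]\big)+Cn\ee^{-c\ell}.
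\]
Insert \eqref{eq:gainU} and sum over colors. The result is
\[
\sum_{\text{all }Q}\frac{|\gamma_Q|^2}{V_Q}\le C\big(\cE-\lambda_0+n\ee^{-c\ell}\big).
\]
Since $\gamma_\Lambda=\sum_Q\gamma_Q$ and $\sum_QV_Q=C'n\ell^d$, Cauchy--Schwarz yields $|\gamma_\Lambda|^2\le Cn\ell^d(\cE-\lambda_0+n\ee^{-c\ell})$.

Together with \eqref{eq:varbound}, this bounds both original cumulants by
\[
Cn\big[\ell^{d/2}(D+\ee^{-c\ell})^{1/2}+\ee^{-c\ell}\big].
\]
Take $\ell=\lceil c^{-1}\log(3^d+1/D)\rceil$. Then $\ee^{-c\ell}\le\min\{D,1\}\le\sqrt D$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
Evaluate the forms \eqref{eq:matrices} and the form of $\bH-\bK$ on unit vectors. By \eqref{eq:derivative} and the product rule, they and their first derivatives are bounded sums of cumulants of order at most four. Each argument is one of the operators in (a) and (b), or its adjoint. Lemma~\ref{lem:cumulant} gives the norm and Lipschitz bounds. Lemma~\ref{lem:key} applies to every term of $\bg$, $\bJ$, and $\bH-\bK$, which gives \eqref{eq:Jbound}.
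\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Given Proposition~\ref{prop:hessian}, we follow the usual local analysis of Gauss--Newton methods \cite{NW}. Write $\bH^\circ=\bH(\bt^\circ)$. We have $C_0r=\mu/100$ and $\omega(\bt^\circ)\le r^2\le r$. Hence, on $\mathcal B\subseteq\Theta$,
\begin{equation}\label{eq:ball}
\|\bH-\bH^\circ\|\le0.04\,\mu n,\qquad \|\bJ\|\le0.05\,\mu n,\qquad \|\bH-\bK\|\le0.05\,\mu n .
\end{equation}
By \eqref{eq:dg}, the map $\bt\mapsto\bt-(\bH^\circ)^{-1}\bg(\bt)$ is $0.09$-Lipschitz on $\mathcal B$. It moves $\bt^\circ$ by at most $C_0r^2/\mu=r/100$. It therefore has a unique fixed point $\bt^\star\in\mathcal B$, and $|\bt^\star-\bt^\circ|\le r$.

Let $\bt=\bt^\star+\be\in\mathcal B$ and $\bt_t=\bt^\star+t\be$. The second derivative of $\cE(\bt_t)$ is $2\Re[\be^*(\bH\be+\bJ\overline\be)]$. By \eqref{eq:ball},
\begin{equation}\label{eq:equiv}
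\tfrac12\be^*\bH^\circ\be\le\cE(\bt)-\cE(\bt^\star)\le2\be^*\bH^\circ\be ,
\end{equation}
so $\bt^\star$ is the minimizer on $\mathcal B$. Next,
\[
\bH(\bt)\be-\bg(\bt)=\int_0^1\big[(\bH(\bt)-\bH(\bt_t))\be-\bJ(\bt_t)\overline\be\,\big]\,dt .
\]
For $|\be|\le2r$, it follows that
\begin{equation}\label{eq:residual}
|\bH(\bt)\be-\bg(\bt)|\le\big(C_0n|\be|+\|\bJ(\bt^\star)\|\big)|\be|\le n\min\{0.07\mu,\ C_0(\omega_\star+|\be|)\}\,|\be| .
\end{equation}

Suppose $|\be^i|\le2r$. Then $\bP^i\be^{i+1}=\bP^i\be^i-\bg(\bt^i)$ has norm at most $nb_i|\be^i|$, where
\[
b_i=\min\{0.08\mu,\ \beta_i+C_0(\omega_\star+|\be^i|)\}.
\]
Since $\|\bP^i-\bH^\circ\|\le0.05\,\mu n$, a Neumann series gives
\[
\|(\bP^i)^{-1}\|\le\frac2{\mu n},\qquad\|(\bH^\circ)^{1/2}(\bP^i)^{-1}\|\le\frac2{\sqrt{\mu n}} .
\]
The first inequality proves \eqref{eq:rate1}, and by induction $|\be^i|\le2r$ for all $i$. The second gives $(\be^{i+1})^*\bH^\circ\be^{i+1}\le4nb_i^2|\be^i|^2/\mu$. By \eqref{eq:equiv}, $|\be^i|^2\le2\Delta_i/\mu$ and $\Delta_{i+1}\le16b_i^2\Delta_i/\mu^2$. These two bounds imply \eqref{eq:rate2}.
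\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $\cH=-\sum_x\pi_x+V$ and $V=\sum_xV_x$, where $V_x=-a\sum_{y\ne y'}\sigma_y\sigma_{y'}$ is summed over ordered pairs in $B(x,R)$. Then $\|V_x\|\le aN^2=\ee^{-R}/N$. The generator is $A=\sum_x\sigma_x$, and the trial states are product states. Thus Assumption~\ref{as:local} holds with $\xi=M=1$.

At $\theta=0$, the spins are independent and uniform, and $\cE=-n$. Direct computation gives
\[
g=\av{AV}=0,\qquad J=\av{A^2V}=-2aN(N-1)n,\qquad H=2n+J\in[n,2n].
\]
Let $c_{yy'}$ count the centers $x$ for which $B(x,R)$ contains both $y$ and $y'$. Since $c_{yy'}\le N$ and $\sum_{y'}c_{yy'}\le N^2$, the variance is $2a^2\sum_{y\ne y'}c_{yy'}^2\le nD_R$.

To bound the energy error, write
\[
\cH+n=\sum_x\Big[\frac1N\sum_{y\in B(x,R)}(1-\pi_y)+V_x\Big].
\]
Let $\Omega$ be the normalized constant wavefunction on $B(x,R)$. Then $\av{\Omega,V_x\Omega}=0$ and $\|V_x\Omega\|^2\le2a^2N^2$. In a unit vector $t\Omega+\phi$ with $\phi\perp\Omega$, the bracket has expectation at least
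\[
\frac2N\|\phi\|^2-\frac1N\|\phi\|^2-2\|V_x\Omega\|\|\phi\|\ge-N\|V_x\Omega\|^2\ge-D_R .
\]
Hence $\cE-\lambda_0\le nD_R$. Since $D_R\to0$, condition \eqref{eq:hyp} holds for large $R$.

The undamped iteration has derivative $-J/H\ne0$ at its fixed point $0$, and the energy has a nondegenerate minimum there. Therefore $\Delta_{i+1}/\Delta_i\to(J/H)^2\ge a^2N^2(N-1)^2$. Finally, $\log^d(3^d+1/D_R)\le CR^d\le CN$, so $D_R\log^d(3^d+1/D_R)\le Ca^2N^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LM}]
Let $|u|=1$ and $X=[\cH,A_u]$. The commutator of $\cH_{x,k}$ and $(A_u)_{y,k'}$ vanishes unless $\dist(x,y)\le k+k'$, and it is then supported in $B(x,k+2k')$. Hence $\|X\|_{4\xi}\le C$. By \eqref{eq:ball}, Cauchy--Schwarz, and Lemma~\ref{lem:cumulant},
\[
\tfrac12\mu n\le|u^*\bK u|\le(u^*\bS u)^{1/2}\kappa(X^*,X)^{1/2}\le(Cn\,u^*\bS u)^{1/2}.
\]
Thus $\bS\succeq c\mu^2n\bI$ on $\mathcal B$.

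The test vector $(1,\bm0)$ shows that $\lambda\le0$ in \eqref{eq:LM}. The first row gives $\bg^*\bm\delta=\lambda$. Multiplying the second row by $\bm\delta^*$ then gives
\[
\bm\delta^*(\bH+\epsilon^{-1}\bI)\bm\delta=|\lambda|(1-\bm\delta^*\bS\bm\delta).
\]
Since $\bH\succ0$, we conclude that $\bm\delta^*\bS\bm\delta<1$, which proves the step bound. To halve the error, the iterates must leave the open ball of radius $|\be^1|/2$ around $\bt^1$. This ball lies in $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Conditions (a) and (b) are immediate. The remaining argument applies separately at each $\bt$.

Call a function \emph{localized at $x$} if it is bounded by $C$ and, for each $k$, is uniformly within $C\ee^{-ck}$ of a function of the spins in $B(x,k)$. Here the constants depend on $d,\xi_0,M_0,R_0$. This property is preserved by finite sums, products, and locally Lipschitz maps. By telescoping, a sum over $x$ of functions localized at $x$ has local norm at most $C$ once $\xi$ is large enough.

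Taking diagonal parts, we may assume that the decompositions of $F$ and its derivatives consist of functions. The change in $F$ caused by flipping a fixed subset of $B(x,R_0)$ involves only terms $F_{y,k}$ with $\dist(x,y)\le k+R_0$. So this change is localized at $x$, as are its parameter derivatives. The ratio $(\cH_x\psi)/\psi$ is a bounded sum of exponentials of such changes, with bounded coefficients that depend on the spins in $B(x,R_0)$. This gives the required bounds on $E_L$ and its derivatives.

For (c), we use the standard parent Hamiltonian of a reversible sampler \cite{CCMP}. Let $\Pi_x$ be the orthogonal projection onto $\{f\psi: f\text{ does not depend on }\sigma_x\}$. Under the unitary map $f\mapsto f\psi/\|\psi\|$ from $L^2(\rho)$, the heat-bath kernel becomes $n^{-1}\sum_x\Pi_x$. Hence $\sum_x(I-\Pi_x)$ has the unique ground state $\psi$ and a gap of at least $1/M_0$.

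With the other spins fixed, $\Pi_x$ projects onto the vector $(\ee^{b_x},\ee^{-b_x})$, where $2b_x=F|_{\sigma_x=1}-F|_{\sigma_x=-1}$ is localized at $x$. Telescoping again, we write the parent Hamiltonian as a sum of Hermitian terms $\Phi(U)$, supported on sets $U$, with
\[
\sum_{U\ni y,z}\|\Phi(U)\|\le C\ee^{-c\dist(y,z)}.
\]
The exponential clustering theorem \cite[Thm.~4.1 and Eqs.~(45)--(47)]{NS} states that a unique gapped ground state of such a Hamiltonian satisfies (c). Its constants depend only on $d$, these two constants, and a lower bound on the gap.
\end{proof}

\begin{lemma}\label{lem:sample}
Assume (c) and \eqref{eq:tau}. For $k\in\{2,3\}$ and functions $X^1,\dots,X^k$ of local norm at most one,
\[
\E\big|\hat\kappa(X^1,\dots,X^k)-\kappa(X^1,\dots,X^k)\big|\le Cn^{k/2}\sqrt{\tau/T}.
\]
If some arguments are vectors of $p$ such functions, the bound holds in Euclidean norm with a factor $\sqrt p$ for each vector argument.
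\end{lemma}

\begin{proof}
Both quantities are unchanged by adding constants, so center the $X^j$ under $\rho$. A product of $j\le3$ centered functions has second moment at most $Cn^j$. Indeed, each partition in its cumulant expansion has at most $j$ blocks, and Lemma~\ref{lem:cumulant} bounds each block by $Cn$.

The difference $\hat\kappa-\kappa$ equals $(\E_{\hat\rho}-\E_\rho)[X^1\cdots X^k]$ plus a bounded number of products $(\E_{\hat\rho}X^j)\,Y$. Here $Y$ is a sample mean, or a product of sample means, of the other $k-1$ functions. The first term is controlled by \eqref{eq:tau}. In the others, $\E_{\hat\rho}X^j$ has $L^2$ norm at most $C\sqrt{n\tau/T}$. The factor $Y$ has $L^2$ norm at most $Cn^{(k-1)/2}$, by the inequalities of Jensen and H\"older. Cauchy--Schwarz completes the scalar case.

For vectors, use tensor products in the same argument. Euclidean norms multiply under tensor products, and second moments add over components.
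\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampled}]
Drop the index $i$, and define $Z=E_L(\bt)-\partial_{\be}E_L(\bt)$. Taylor's formula gives $\|Z-E_L(\bt^\star)\|_\xi\le M|\be|^2/2$. Because the estimators share their samples,
\begin{equation}\label{eq:cancel}
\hat\bK\be-\hat\bg=-\hat\kappa(\overline{\bm\nu},Z),\qquad \bK\be-\bg=-\kappa(\overline{\bm\nu},Z).
\end{equation}
By Lemma~\ref{lem:sample} and Markov's inequality, with probability at least $1-\alpha$,
\[
\|\hat\bK-\bK\|+\|\hat\bS-\bS\|\le Cn\zeta,\qquad
|\hat\kappa(\overline{\bm\nu},Z)-\kappa(\overline{\bm\nu},Z)|\le Cn\zeta(s_\star+|\be|^2).
\]
Let $\hat\bP$ be the matrix in Algorithm~\ref{alg:cov}. On this event, \eqref{eq:ball} gives
\[
\|\hat\bP-\bH^\circ\|\le0.09\,\mu n+Cn(\zeta+\beta)\le\tfrac12\mu n
\]
when $c$ is small. Hence $\|\hat\bP^{-1}\|\le2/(\mu n)$. By \eqref{eq:ball}, \eqref{eq:residual}, and Proposition~\ref{prop:hessian},
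\[
|\bK\be-\bg|\le n\min\{0.12\mu,\ 2C_0(\omega_\star+|\be|)\}\,|\be| .
\]
The new error is $\hat\bP^{-1}(\hat\bP\be-\hat\bg)$. By \eqref{eq:cancel}, its norm is at most
\[
\frac2\mu\Big[\min\{0.12\mu,\ 2C_0(\omega_\star+|\be|)\}+C\beta+C\zeta|\be|\Big]|\be|+\frac C\mu\zeta s_\star .
\]
For small $c$, the coefficient of $|\be|$ is at most $1/2$. The last term is then at most $r$, because $s_\star\le M$. This proves both conclusions.

For $\hat\bH$, note that $\min_\lambda\|E_L(\bt)-\lambda\|_\xi\le s_\star+M|\be|$. By Lemma~\ref{lem:sample} with $k=3$, we may add to the event the bound
\[
\|(\hat\bH-\hat\bK)-(\bH-\bK)\|\le Cn^{3/2}\zeta(s_\star+|\be|).
\]
This fluctuation changes $\hat\bP$ by at most $Cn^{3/2}\zeta$, and it changes $\hat\bP\be-\hat\bg$ by at most $Cn^{3/2}\zeta(s_\star+|\be|^2)$. The argument now applies with $\bH$ in place of $\bK$ and $\sqrt n\,\zeta$ in place of $\zeta$.
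\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
With $A=\sum_x\sigma_x$, we have $E_L=-n\cosh2\theta+A\sinh2\theta$. Let $m_2,m_3$ be the central sample moments of $A$. The step equals
\[
-\frac{m_2\sinh2\theta}{2m_2\cosh2\theta+m_3\sinh2\theta+\epsilon^{-1}(m_2+\eta)} .
\]
Since $m_2=\mathcal O_p(n)$, it suffices to show that $|m_3|/n\to\infty$ in probability. Passing to subsequences, we may assume that $T$ is constant or tends to infinity.

The variable $A$ is a sum of $n$ independent, identically distributed spins. Its standardization $Y$ converges to a standard Gaussian in law and in all moments, and $\E Y^3=\mathcal O(n^{-1/2})$. Moreover,
\begin{equation}\label{eq:m3}
\frac{\sqrt T\,m_3}{(\var A)^{3/2}}=\sqrt T\Big[\E_{\hat\rho}Y^3-3\E_{\hat\rho}Y\,\E_{\hat\rho}Y^2+2(\E_{\hat\rho}Y)^3\Big].
\end{equation}
For constant $T\ge3$, this converges in law to a nonzero polynomial in $T$ independent Gaussians. For $T\to\infty$, it equals $\sqrt T\,\E_{\hat\rho}[Y^3-3Y]+o_p(1)$. The leading term has mean $\mathcal O(\sqrt{T/n})\to0$, so Lyapunov's central limit theorem gives the limit $\mathcal N(0,6)$.

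Neither limit has an atom at zero. Since $m_3/n$ is a fixed positive multiple of $\sqrt{n/T}$ times \eqref{eq:m3}, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tfi}]
All constants in this proof depend only on $d$. For $F\in\mathcal V$, put
\[
F_{(x)}=\sum_{U\ni x}F_U\sigma_U,\qquad
N_b(F)=\sum_{U\ni0}|F_U|b^{w(U)}=\frac1n\sum_U|U||F_U|b^{w(U)},\qquad N=N_2 .
\]
The local energy of $\ee^F$ is $E_L[F]=-\sum_x\ee^{-2F_{(x)}}-h^{-1}\sum_{x\sim y}\sigma_x\sigma_y$.

\emph{Step 1: the ground state.} Following \cite{KT,DK}, let $\varphi(t)=\ee^{-2t}-1+2t$. The function $E_L[F]$ is constant exactly when $F$ is fixed by the map
\[
\Phi(F)_U=\frac1{2|U|}\Big[\sum_x\varphi(F_{(x)})+\frac1h\sum_{x\sim y}\sigma_x\sigma_y\Big]_U ,
\]
where $[\cdot]_U$ is the coefficient of $\sigma_U$. For sets sharing a site, $w$ of their symmetric difference is at most the sum of their values of $w$. Take $b=h/(5d)\ge2$. Expanding $\varphi$ in a power series shows that, when $N_b(F)\le1/8$,
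\[
N_b(\Phi(F))\le\tfrac12\big(\ee^{1/4}-\tfrac54+\tfrac15\big)<\tfrac18 .
\]
The same expansion bounds the Lipschitz constant on this ball by $\ee^{1/4}-1<1$. So $\Phi$ has a fixed point $F^\infty$. The eigenvector $\ee^{F^\infty}$ is positive, so it is the ground state by the Perron--Frobenius theorem.

Let $F^{[m]}$ be the truncation of $F^\infty$ to $\mathcal V_m$, and put $q=2/b=10d/h$. Then
\begin{equation}\label{eq:tail}
N(F^\infty)\le q/8,\qquad N(F^\infty-F^{[m]})\le q^{m+1}.
\end{equation}
Now let $F=F^\infty+G$ with $N(G)\le1/8$, and let $\rho\propto\ee^{2F}$. Since $|G_{(x)}|\le N(G)/2$, the ground-state equation gives
\begin{equation}\label{eq:gsrep}
\cE[\ee^F]-\lambda_0=\frac12\sum_x\E_\rho\Big[\ee^{-2F^\infty_{(x)}}\big(\ee^{-2G_{(x)}}-1\big)^2\Big]\le nN(G)^2 .
\end{equation}

\emph{Step 2: mixing and locality.} Let $N(F)\le1/2$. Flipping spin $y$ changes the conditional probability that $\sigma_x=1$ by at most $2\sum_{U\ni x,y}|F_U|$. The sum of these influences over $x\ne y$ is at most $N(F)$, because $2(|U|-1)\le2w(U)\le2^{w(U)}$. So the heat-bath chain admits a coupling that contracts expected Hamming distance by $1-1/(2n)$. It follows that the relaxation time is at most $2n$, and the total variation error after $t$ steps is at most $n\ee^{-t/(2n)}$ \cite[Thms.~13.1 and 14.6]{LP}.

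For $\xi_0=1/\log2$, every $G\in\mathcal V$ satisfies $\|G\|_{\xi_0}\le N(G)$. The proof of Proposition~\ref{prop:verify} therefore gives (c) on $\{N(F)\le1/2\}$. It also bounds the local norms of $\partial_GE_L$ and $\partial_G^2E_L$ by $CN(G)$ and $CN(G)^2$. None of these constants depends on $m$.

\emph{Step 3: conditioning.} Let $N(F)\le1/2$ and $G\in\mathcal V_m$. Then $\partial_GE_L=2\sum_x\ee^{-2F_{(x)}}G_{(x)}$. Flipping spin $x$ preserves both $\rho\,\ee^{-2F_{(x)}}$ and $G-G_{(x)}$, and it reverses the sign of $G_{(x)}$. Thus $\bK$ is symmetric, with quadratic form
\begin{equation}\label{eq:dirichlet}
\cov_\rho(G,\partial_GE_L)=2\sum_x\E_\rho\big[\ee^{-2F_{(x)}}G_{(x)}^2\big]\ge cn\E_\rho\big[f^2\big],\qquad f=G_{(0)} .
\end{equation}
Let $\mathcal F$ be the family of sets $V\ni0$ with $w(V)\le m$. Each has at most $m+1$ sites. Also $|\mathcal F|\le C^m$, because a connected graph with $m$ edges can be traversed by a walk of length $2m$.

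The operator $\mathcal D_V=\prod_{x\in V}\frac12(1-\pi_x)$ keeps exactly the monomials $\sigma_U$ with $U\supseteq V$. For $U\in\mathcal F$, inclusion--exclusion gives
\[
G_U\sigma_U=\sum_{V\in\mathcal F,\ V\supseteq U}(-1)^{|V\setminus U|}\mathcal D_Vf .
\]
One flip changes $\rho$ by a factor of at most $\ee^2$, so $\E_\rho|\mathcal D_Vf|\le\ee^{2|V|}\E_\rho|f|$. Therefore $N(G)\le C^m\E_\rho|f|$.

As a basis of $\mathcal V_m$, take the sums of $\sigma_U$ over translation orbits, scaled to have $N=1$. Then $p\le C^m$, and $N$ is the $\ell^1$ norm of the coordinates. With \eqref{eq:dirichlet}, we obtain
\begin{equation}\label{eq:Klower}
\bK\succeq C^{-m}n\bI .
\end{equation}
The undamped update does not depend on the choice of basis.

\emph{Step 4: iteration.} Put $x_i=N(F^i-F^\infty)$. We show that $x_i\le q^{a_i/2}$ for all $i$, with probability at least $1-\alpha$. This holds for $i=0$ by \eqref{eq:tail}. Assume it holds for $i-1$, and let $m=\lfloor a_i\rfloor$. For $q\le1/64$, we have $N(F^{i-1})\le1/4$.

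Set $G=F^{i-1}-F^{[m]}\in\mathcal V_m$ and $Z=E_L[F^{i-1}]-\partial_GE_L[F^{i-1}]$. Since $E_L[F^\infty]=\lambda_0$, Taylor's formula and \eqref{eq:tail} give
\[
\|Z-\lambda_0\|_\xi\le C(x_{i-1}^2+q^{m+1}).
\]
As in \eqref{eq:cancel}, the coordinates of $F^i-F^{[m]}$ are $-\hat\bK^{-1}\hat\kappa(\bm\nu,Z)$.

By Step 2, the samples can be coupled to exact independent samples, except with probability $2^{-i-1}\alpha$. Choose $C_1$ large, noting that $2^i\le2^{a_i}$. Lemmas~\ref{lem:cumulant} and \ref{lem:sample}, \eqref{eq:Klower}, and Markov's inequality then give
\[
\|\hat\bK^{-1}\|\le C^m/n,\qquad|\hat\kappa(\bm\nu,Z)|\le Cn\sqrt p\,\|Z-\lambda_0\|_\xi ,
\]
except with a further probability $2^{-i-1}\alpha$. Consequently, for some $C_2\ge1$,
\[
x_i\le C_2^{a_i}\big(x_{i-1}^2+q^{a_i}\big)\le2C_2^{a_i}q^{2a_i/3}\le\big(2C_2q^{1/6}\big)^{a_i}q^{a_i/2}.
\]
Choose $h_0$ so that $2C_2q^{1/6}\le1$. This closes the induction. The failure probabilities sum to at most $\alpha$, and \eqref{eq:gsrep} gives the energy bound.

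For the last assertion, center the parameters at $F^{[m]}$ and divide the basis by $4\sqrt p$. Then $N(F)\le1/2$ on $\Theta$, so Assumption~\ref{as:sample} holds with constants depending only on $d$. The bound \eqref{eq:Klower} persists with a larger $C$. By \eqref{eq:tail} and \eqref{eq:gsrep}, $D\le q^{2m+2}$ at the center, so $\omega\le Cq^{m/2}$ there. Now \eqref{eq:Jbound} gives $\|\bH-\bK\|\le Cnq^{m/2}$. After increasing $h_0$, both conditions in \eqref{eq:hyp} hold for every $m\ge1$, with $\mu=C^{-m}$.
\end{proof}

\end{document}
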